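# From qualitative confirmation to probability: a representation theorem for divisible universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian confirmation theory starts from a probability and uses it to say whether a premise confirms a conclusion, disconfirms it, or is neutral to it. We show that on divisible universes this order can be reversed. Our only primitive is the three-valued verdict, and no numerical scale or ranking of events is assumed. We impose four qualitative properties, concerning entailment, negation, disjunction and conjunction. On an atomless σ-complete Boolean algebra, these properties and continuity hold if and only if the verdict is the sign of $ad-bc$ for a strictly positive, countably additive probability. That probability is unique. The result follows from a theorem on Boolean algebras with more than four elements, in which a first-order interpolation property replaces continuity. There the verdicts determine an ordered division ring and a probability with values in it. Every ordered division ring occurs, and the six perspectives of confirmation are equivalent exactly when it is commutative.

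**Keywords:** Bayesian confirmation, Perspectives of confirmation, Symmetry properties, Qualitative probability, Representation theorem

## 1. Introduction

Judgments of confirmation are often made without numbers. A mechanic may be sure that a dim headlight speaks for a weak battery, and that the colour of the car is irrelevant, while having no figure for how often batteries fail. Hempel [15] sought a theory of such judgments based on qualitative conditions alone. Carnap [3] defined them through a probability: $E$ confirms $H$ when $\Pr(H|E)>\Pr(H)$. The measures of confirmation used to evaluate rules rest on the second approach.

Greco, Słowiński and Szczęch [12] ask what confirmation stands for and how its qualitative and quantitative aspects are connected. They distinguish six probabilistic formulations, called perspectives. They observe that all six reduce to the sign of $ad-bc$ in the contingency table, and they argue that a good measure should be symmetric under negation of the premise and of the conclusion. They do not ask for symmetry under inversion of the two. Throughout their analysis, the probability is given.

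In this article we ask whether properties of this kind already force a probability to exist. We keep only the verdict on each rule and require that:

- a contingent premise confirms its contingent consequences;
- negating the premise or the conclusion reverses the verdict;
- verdicts that do not conflict are preserved by exclusive disjunction;
- if $E$ is neutral to $H$ and $H$ to $G$, then $E\wedge H\to G$ is neutral exactly when $E\to H\wedge G$ is.

On an atomless σ-complete algebra, with continuous verdicts, these requirements characterize Bayesian confirmation (Theorem 3). The existence of a probability, its additivity, the product rule and inversion symmetry are all conclusions. If continuity is replaced by an interpolation property, the models are exactly the regular, full probabilities with values in ordered division rings (Theorem 1). The equivalence of the perspectives then amounts to commutativity of multiplication (Theorem 2). It plays the role that the theorem of Pappus plays in Hilbert's foundations of geometry [16].

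Earlier derivations of probability start from richer data. Cox [6] assumes real-valued plausibilities. Koopman [18], Savage [22] and Villegas [26] assume an ordering of events or of conditional events. Closest to this article are the theories of qualitative independence of Domotor [7], Fine [9] and Luce and Narens [20], which use independence together with such an ordering. Suppes and Alechina [24] define independence from an ordering of extended indicator functions. The confirmation language of Ibeling et al. [17] includes equality of probabilities as a further primitive. Moss and Pedersen [21] treat a different classificatory notion, "more likely than not", on finite sets by an infinite axiom scheme.

Chen, Rubin and Vitale [5] proved that an atomless probability is determined by its independent pairs. The uniqueness in Theorem 3 is therefore theirs, and the new part is existence. We know of no earlier representation theorem whose only primitive is the verdict of confirmation.

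Section 2 fixes notation and Section 3 introduces the properties. Section 4 presents the representation theorems, and Section 5 draws consequences for measures and laws of confirmation. Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries about events, rules and probabilities

Premises and conclusions are elements of a Boolean algebra $\mathcal B$, called *events*, with least element $\emptyset$ and greatest element $U\ne\emptyset$. We write $EH$ for $E\wedge H$, $E-H$ for $E\wedge\neg H$, and $E+H$ for the disjunction of disjoint events. If $E\subseteq H$, we call $E$ a *part* of $H$. An event is *contingent* if it differs from $\emptyset$ and $U$. The algebra is *atomless* if every nonempty event has a nonempty proper part. In a measure space, sets that differ by a null set count as the same event.

**Definition 1.** A *confirmation relation* is a function $s:\mathcal B\times\mathcal B\to\{1,0,-1\}$. The three values of $s(E,H)$ mean that $E$ confirms $H$, is neutral to $H$, or disconfirms $H$. We write $E\perp H$ for $s(E,H)=0$. The *transpose* of $s$ is $s^{T}(E,H)=s(H,E)$.

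Neutrality is not assumed to be symmetric.

An *ordered division ring* $K$ satisfies all the axioms of an ordered field except possibly commutativity of multiplication. A *probability* with values in $K$ is a finitely additive map $\Pr:\mathcal B\to[0,1]\subset K$ with $\Pr(U)=1$. It is called

- *regular* if $\Pr(X)>0$ for all $X\neq\emptyset$;
- *full* if every event $X$ has a part of probability $t$, for each $t\in K$ with $0\le t\le\Pr(X)$.

**Definition 2.** A probability *represents* $s$ if, for all $E$ and $H$,
$$s(E,H)=\operatorname{sgn}\Delta(E,H),\qquad\text{where }\Delta(E,H)=\Pr(EH)-\Pr(E)\Pr(H).\tag{1}$$

The contingency table of $E\to H$ has entries $a=\Pr(EH)$, $b=\Pr(H-E)$, $c=\Pr(E-H)$ and $d=\Pr(\neg E\wedge\neg H)$. Over a field, $\Delta=ad-bc$, so (1) is the general definition of confirmation used in [12].

## 3. Qualitative properties of confirmation

### 3.1. Entailment, symmetry and disjunction

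**(A1) Entailment.** If $E$ or $H$ is not contingent, then $E\perp H$. If both are contingent and $E\subseteq H$, then $s(E,H)=1$.

**(A2) Evidence and hypothesis symmetry.** $s(\neg E,H)=-s(E,H)=s(E,\neg H)$.

**(A3) Disjunction.** If $E$ and $E'$ are disjoint, $s(E,H)\ge0$ and $s(E',H)\ge 0$, then
$$s(E+E',H)=\max\{s(E,H),s(E',H)\}.$$
The same holds for $s^T$.

Property (A2) retains only the signs of the symmetries studied in [3, 8] and recommended in [12]. Property (A3) is the qualitative trace of the additivity of Carnap's relevance measure [3]. For example, if mild fever and high fever both confirm flu, then fever confirms flu.

These properties imply a qualitative form of the monotonicity M discussed in [12]: moving objects from cell $b$ or $c$ to cell $a$ or $d$ never lowers the verdict.

### 3.2. Conjunction

**(A4) Conjunction.** If $E\perp H$ and $H\perp G$, then $EH\perp G$ if and only if $E\perp HG$.

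Under the stated assumptions, it makes no difference to neutrality whether $H$ is attached to the premise or to the conclusion of $E\to G$. The property is an analogue for events of the mixing axiom for independent variables [11]. It is also related to the treatment of irrelevant conjuncts in [14].

### 3.3. Interpolation and continuity

We also need the universe to be divisible, and we consider two ways of requiring this.

**(A5) Interpolation.** Let $E_1\subseteq E_2$ both be neutral to $G$, and let $s(E_1,H)\le0\le s(E_2,H)$. Then some $E$ with $E_1\subseteq E\subseteq E_2$ is neutral to both $G$ and $H$. The same holds for $s^T$.

For $G=U$, this says that a growing premise passes through neutrality on its way from disconfirmation to confirmation. The general case adds that neutrality to one other conclusion can be kept.

The second requirement applies to σ-complete algebras. It is modelled on the monotone continuity of Villegas [26].

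**(A6) Continuity.** If $E_n$ increases to $E$ and $s(E,H)\ne0$, then $s(E_n,H)=s(E,H)$ for all large $n$. The same holds for $s^T$.

We do not assume *inversion symmetry*, the condition $s=s^T$.

## 4. Representation of confirmation by probability

### 4.1. The general representation

**Theorem 1.** Let $\mathcal B$ have more than four elements. A confirmation relation on $\mathcal B$ satisfies (A1)–(A5) if and only if it is represented by a regular, full probability $\Pr$ with values in an ordered division ring $K$. The pair $(K,\Pr)$ is unique up to isomorphism. ♦

The construction uses a conclusion $H$ as a balance. A part of $H$ and a part of $\neg H$ are in equilibrium when their disjunction is neutral to $H$. Two events weigh the same if they are in equilibrium with a common third event. Property (A4) makes all these balances agree, which yields an additive scale. The product of two weights is then the weight of the conjunction of a neutral pair, as in [20]. A second use of (A4) makes this product associative.

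### 4.2. Logical equivalence of the six perspectives

Put $\Pr(X|Y)=\Pr(XY)\Pr(Y)^{-1}$. Table 1 recalls the six perspectives of [12], for contingent $E$ and $H$. In each, the verdict is the sign of the displayed difference.

Table 1. Six perspectives of confirmation

| | Bayesian | Likelihoodist |
|---|---|---|
| basic | $\Pr(H\mid E)-\Pr(H)$ | $\Pr(E\mid H)-\Pr(E)$ |
| strong | $\Pr(H\mid E)-\Pr(H\mid\neg E)$ | $\Pr(E\mid H)-\Pr(E\mid\neg H)$ |
| converse | $\Pr(H)-\Pr(H\mid\neg E)$ | $\Pr(E)-\Pr(E\mid\neg H)$ |

**Theorem 2.** Let $s$ be represented as in Theorem 1. The three likelihoodist perspectives give the verdict $s(E,H)$, and the three Bayesian perspectives give $s(H,E)$. The following are equivalent:

1) the six perspectives always agree;
2) $s$ satisfies inversion symmetry;
3) neutrality is symmetric;
4) $s(E,H)=\operatorname{sgn}(ad-bc)$ for all $E$ and $H$;
5) $K$ is commutative. ♦

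Inversion symmetry is also known as commutativity symmetry [8]. Theorem 2 shows that this name is literally correct.

**Example 1.** Let $K$ be any ordered division ring, and let $\mathcal B$ consist of the finite unions of intervals $[x,y)\subseteq[0,1)$ of $K$. Length is a regular, full probability, so every $K$ occurs in Theorem 1. Noncommutative ordered division rings exist [16]. Hence inversion symmetry does not follow from (A1)–(A5).

### 4.3. The real-valued representation

**Theorem 3.** Let $\mathcal B$ be atomless and σ-complete. A confirmation relation $s$ on $\mathcal B$ satisfies (A1)–(A4) and (A6) if and only if there is a regular, countably additive, real probability such that
$$s(E,H)=\operatorname{sgn}(ad-bc)\quad\text{for all }E,H.$$
This probability is unique. In particular, such a relation satisfies inversion symmetry. ♦

The conjunction property cannot be omitted, even if inversion symmetry is added.

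**Example 2.** Let $\mathcal B$ be the Lebesgue measure algebra of $[0,1]$, with quarters $I_1,\dots,I_4$. Let $\mu$ be the measure on the unit square with density 2 on $(I_1\times I_3)\cup(I_3\times I_1)$ and density 1 elsewhere. Let $s(E,H)$ be the sign of
$$\mu\big(EH\times(\neg E\wedge\neg H)\big)-\mu\big((E-H)\times(H-E)\big).$$
This is $ad-bc$ with weights on pairs of objects. It is symmetric in $E$ and $H$, and it equals $\mu(EH\times\neg H)-\mu((E-H)\times H)$. So (A1)–(A3), (A6) and inversion symmetry hold, and (A5) holds by Lemma 9 of the Appendix.

For $H=I_4$, some $A\subseteq H$ makes both $A+I_1$ and $A+I_2$ neutral to $H$. A probability as in Theorem 3 would therefore give $I_1$ and $I_2$ the same value. Such an $A$ would then also exist for $H=I_3+I_4$. It does not, because for this $H$ we have $\mu(I_1\times H)=3/16$ and $\mu(I_2\times H)=2/16$.

## 5. Consequences for measures and laws of confirmation

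Among the measures recommended in [12] are
$$S(H,E)=\Pr(H|E)-\Pr(H|\neg E),\qquad N(H,E)=\Pr(E|H)-\Pr(E|\neg H).$$
Theorem 3 characterizes them without presupposing a probability or a contingency table.

**Corollary 1.** Let $f(H,E)$ be a real function on pairs of events of an atomless σ-complete algebra. Suppose that $s(E,H)=\operatorname{sgn}f(H,E)$ satisfies (A1)–(A4) and (A6), and that $f(H,H)=1$ for contingent $H$. Let $\Pr$ be the probability of Theorem 3. For contingent $E$ and $H$, we have $f=N$ if $f$ is finitely additive in the premise, and $f=S$ if it is finitely additive in the conclusion. ♦

Theorem 1 also has consequences for finite algebras, although those with more than four elements cannot satisfy (A1)–(A5). Let $\mathsf T$ be the finite first-order theory of Boolean algebras with more than four elements, together with (A1)–(A5) and inversion symmetry. A *law* is a universally quantified statement built from Boolean operations, equality and the three verdicts.

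**Corollary 2.** A confirmation relation on a finite algebra is represented by a regular real probability if and only if it embeds in a model of $\mathsf T$. A law holds under every regular real probability if and only if it is derivable from $\mathsf T$. ♦

The idea of using auxiliary events to obtain a finite list of principles goes back, for comparative probability, to [19] and [2].

## 6. Conclusions

On an atomless σ-complete algebra, four qualitative properties and continuity force confirmation to be Bayesian. The verdicts then determine the probability, and with it the value of every measure defined from the contingency table. With interpolation in place of continuity, they determine the number system as well. The agreement of the Bayesian and likelihoodist perspectives is then equivalent to commutativity of that system.

The representation theorems concern divisible universes and exact verdicts. Approximate versions for large finite datasets remain to be found. We also do not know whether the case $G=U$ of (A5) suffices for Theorem 1.

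## Appendix. Proofs

We use the following classical results.

**(R1)** [4, 1] Let $L$ carry a commutative, associative, cancellative partial addition with zero. Suppose that the relation "$x+z=y$ for some $z$" is a total order with greatest element $u$. Then $L$ is the interval $[0,u]$ of a totally ordered abelian group in which every element is bounded by a multiple of $u$. A sum is defined in $L$ exactly when it is at most $u$.

**(R2)** [10] Let $R$ be a totally ordered ring with unit and without zero divisors, in which any two nonzero elements have a nonzero common right multiple. Then the order of $R$ extends to its division ring of fractions $xy^{-1}$. Every Archimedean ordered division ring is isomorphic to an ordered subfield of $\mathbb R$.

**(R3)** [13] If a σ-complete Boolean algebra has no uncountable disjoint family of nonempty events, then every family has a supremum, which is the supremum of a countable subfamily.

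**(R4)** [23] An atomless, countably additive, real probability is full.

**(R5)** [25] A finite system of polynomial equations and inequalities with integer coefficients that is solvable in an ordered field is solvable in $\mathbb R$.

In Sections A.1–A.3, $\mathcal B$ has more than four elements and $s$ satisfies (A1)–(A5). Then so does $s^T$. For (A1), use $s(H,E)=s(\neg H,\neg E)$. For (A4), exchange $E$ and $G$. Every lemma therefore has a transposed form.

For contingent $H$, properties (A1)–(A3) give three facts.

- **(F1)** Nonempty parts of $H$ confirm $H$, and nonempty parts of $\neg H$ disconfirm it. If $E\supseteq H$, then $s(E,H)\ge0$.
- **(F2)** If $X\perp H$, then $s(X+Y,H)=s(Y,H)$.
- **(F3)** Adding a part of $H$ to $E$ does not lower $s(E,H)$, and adding a part of $\neg H$ does not raise it.

By *simple interpolation* we mean (A5) with $G=U$. Applied to $\neg H$, it also covers the opposite order of signs.

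### A.1. Weighing against one conclusion

Let $H$ be contingent. Events $A\subseteq H$ and $C\subseteq\neg H$ are *partners for $H$*, written $A\sim C$, if $A+C\perp H$. This notion is unchanged when $H$ is replaced by $\neg H$. For $X,Y\subseteq\neg H$, write $X\approx_HY$ if they have a common partner.

**Lemma 1.** The following hold, and so do the statements with $H$ and $\neg H$ exchanged.

(a) If $A\sim C$ and $A'\subseteq A$, then $A'$ has a partner $C'\subseteq C$, and $A-A'\sim C-C'$. Every part of $H$ has a partner. Of any $A\subseteq H$ and $C\subseteq\neg H$, one has a partner inside the other.

(b) Events with a common partner have the same partners.

(c) The relation $\approx\,=\,\approx_H$ is an equivalence on the parts of $\neg H$, and:

- (i) if $X\approx Y$ and $X=X_1+\dots+X_n$, then $Y=Y_1+\dots+Y_n$ with $X_k\approx Y_k$;
- (ii) if $X_1\approx Y_1$, then $X_1+X_2\approx Y_1+Y_2$ if and only if $X_2\approx Y_2$;
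- (iii) of any two parts of $\neg H$, one is equivalent to a part of the other;
- (iv) $X\approx\emptyset$ only if $X=\emptyset$.

Moreover, $\mathcal B$ is atomless. ♦

*Proof.* (a) We have $s(A',H)\ge0\ge s(A'+C,H)$, so simple interpolation gives $C'$. The remainders are partners by (F2). Since $H\sim\neg H$, every part of $H$ has a partner. For the last claim, interpolate between $C$ and $A+C$ if $s(A+C,H)\ge0$, and between $A$ and $A+C$ otherwise.

(b) Suppose $A\sim C$, $A'\sim C$ and $A'\sim C'$. We must show $A\sim C'$. Put $A_0=AA'$, and choose partners $C_0\subseteq C$ and $C_0'\subseteq C'$ of $A_0$. By (F2),
$$A-A_0\sim C-C_0,\qquad A'-A_0\sim C-C_0,\qquad A'-A_0\sim C'-C_0'.$$
It suffices to prove $A-A_0\sim C'-C_0'$ and then add $A_0\sim C_0'$. So we may assume $AA'=\emptyset$.

Next choose partners $A_1\subseteq A$ and $A_1'\subseteq A'$ of $C_1=CC'$. Then
$$A-A_1\sim C-C_1,\qquad A'-A_1'\sim C-C_1,\qquad A'-A_1'\sim C'-C_1,$$
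and it suffices to prove $A-A_1\sim C'-C_1$. So we may also assume $CC'=\emptyset$. Now $(A+C)+(A'+C')$ is neutral to $H$. Removing the neutral event $A'+C$ gives $A+C'\perp H$.

(c) By (a) and (b), $\approx$ is an equivalence. For (i), use (a) to transfer the partition of $X$ to a common partner, and from there to $Y$.

For (ii), split a partner $A$ of $X_1+X_2$ as $A_1+A_2$ with $A_k\sim X_k$. Then $A_1\sim Y_1$. By (F2), $A\sim Y_1+Y_2$ if and only if $A_2\sim Y_2$.

For (iii), let $A\sim X$. Either $A$ has a partner in $Y$, or $Y$ has a partner in $A$, which in turn has a partner in $X$. Property (iv) follows from (F1).

Finally, suppose that $X$ is an atom. Since $\mathcal B$ has more than four elements, $\neg X$ has a nonempty proper part $Y$. A partner of $Y$ for $X$ must be $\emptyset$ or $X$. But neither $Y$ nor $X+Y=\neg(\neg X-Y)$ is neutral to $X$. ∎

### A.2. Agreement of the balances

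**Lemma 2.** Let $H$ be contingent, $B\subseteq H$ and $Y\subseteq\neg H$. There is $F\subseteq H$ such that $Y+F$ is neutral to $B$, $H-B$ and $H$. If $H\perp G$ and $HG=B$, then also $F\perp G$. ♦

*Proof.* If $B$ is $\emptyset$ or $H$, take any partner of $Y$ for $H$. Otherwise choose $F_1\subseteq B$ with $E_1=Y+F_1\perp B$. We have
$$s(E_1+(H-B),B)\le0\le s(Y+H,B).$$
So there is $E_2\perp B$ with $E_1+(H-B)\subseteq E_2\subseteq Y+H$.

By (F1), $s(E_1,H-B)\le0\le s(E_2,H-B)$. Property (A5) gives an event $Y+F$ between $E_1$ and $E_2$ that is neutral to $B$ and to $H-B$. It is neutral to $H$ by (A3) for $s^T$. The last claim is (A4) with $E=Y+F$. ∎

**Lemma 3.** If $\emptyset\ne B\subseteq H\neq U$, then $\approx_B$ and $\approx_H$ agree on the parts of $\neg H$. ♦

*Proof.* By the transpose of Lemma 1(a), there is $G$ with $H\perp G$ and $HG=B$. Let $Y\approx_HY'$, and take $F$ from Lemma 2. Then $Y+F\perp B$ and $F\perp G$. Also $Y'+F\perp H$, by Lemma 1(b).

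Property (A4) with $E=Y'+F$ now gives $Y'+F\perp B$. Thus $FB$ is a common partner, for $B$, of $Y+(F-B)$ and $Y'+(F-B)$. By (ii), $Y\approx_BY'$.

Conversely, let $Y\approx_BY'$. By (iii) we may assume $Y\approx_HY''$ with $Y''\subseteq Y'$. The first part gives $Y''\approx_BY'$, so $Y''=Y'$ by (ii) and (iv). ∎

For $X\vee Y\ne U$, we may now write $X\approx Y$ if $X\approx_HY$ for some contingent $H$ disjoint from both. The choice of $H$ is immaterial: unless $X=Y=\emptyset$, Lemma 3 compares it with $\neg(X\vee Y)$. On the parts of any fixed event other than $U$, the relation $\approx$ is an equivalence satisfying (i)–(iv).

**Lemma 4.** There are a totally ordered abelian group $\Gamma$ and an additive, regular, full map $\Pr:\mathcal B\to\Gamma$ such that, whenever $X\vee Y\neq U$,
$$X\approx Y\iff\Pr(X)=\Pr(Y).$$
Every element of $\Gamma$ is bounded by a multiple of $1:=\Pr(U)$. ♦

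*Proof.* Partition $U$ into nonempty events $T_1,\dots,T_4$. No three of them cover $U$. So the relation "is equivalent to a part of" is complete and transitive on them. We may therefore assume that each is equivalent to a part of $T_1$.

Let $L$ be the set of equivalence classes of parts of $T_1$. Add two classes when they have disjoint representatives. This addition is well defined and cancellative by (ii), and associative by (i). By (i)–(iv) it induces a total order, with the class of $T_1$ as greatest element. Let $\Gamma$ be the group given by (R1).

For $X\subseteq T_j$, let $p(X)\in L$ be the class of the parts of $T_1$ equivalent to $X$. By (i), $p$ is additive and full on the parts of $T_j$. By (iv), it is regular. For $X\subseteq T_i$ and $Y\subseteq T_j$, transitivity inside $T_1\vee T_i\vee T_j$ shows that $X\approx Y$ if and only if $p(X)=p(Y)$.

Put $\Pr(X)=\sum_jp(XT_j)$. This map is additive and regular. It is full because any $t\in[0,\Pr(X)]$ is a sum of elements $t_j\in[0,p(XT_j)]$.

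If $X\approx Y$, two uses of (i) give partitions $X=\sum X_{ij}$ and $Y=\sum Y_{ij}$ with $X_{ij}\subseteq T_i$, $Y_{ij}\subseteq T_j$ and $X_{ij}\approx Y_{ij}$. Hence $\Pr(X)=\Pr(Y)$. The converse follows from this, (iii) and regularity. ∎

We call $\Pr(X)$ the *weight* of $X$.

**Lemma 5.** For contingent $H$ there is an additive increasing bijection $\psi_H:[0,\Pr(H)]\to[0,\Pr(\neg H)]$ such that
$$s(E,H)=\operatorname{sgn}\big(\psi_H(\Pr(EH))-\Pr(E-H)\big).\tag{2}$$
♦

*Proof.* Put $\psi_H(\Pr(A))=\Pr(C)$ whenever $A\sim C$. By Lemmas 1 and 4, this is a well-defined additive bijection, and so it is increasing. The partners of $A$ are exactly the parts of $\neg H$ of weight $\psi_H(\Pr(A))$.

By fullness, $EH$ has a partner that contains $E-H$ or is contained in it. Formula (2) now follows from (F1) and (A3). ∎

### A.3. Multiplication

**Lemma 6.** For each event $H$ there is an additive surjection $m_H:[0,1]\to[0,\Pr(H)]$, strictly increasing if $H\ne\emptyset$, such that
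$$s(E,H)=\operatorname{sgn}\big(\Pr(EH)-m_H(\Pr(E))\big).\tag{3}$$
For disjoint $H_1,H_2$ and $t\in[0,1]$, some event of weight $t$ is neutral to both. Consequently $m_{H_1+H_2}=m_{H_1}+m_{H_2}$. ♦

*Proof.* We first prove the following claim.

(∗) *If $H$ is contingent, $H\perp G$ and $0\le t\le\Pr(H)$, then some $F\subseteq H$ of weight $t$ is neutral to $G$.*

Take $Y\subseteq\neg H$ of weight $\psi_H(t)$, and apply Lemma 2 with $B=HG$. The resulting $F$ is neutral to $G$. It is a partner of $Y$, so it has weight $t$.

Now let $G$ be contingent. A nonempty proper part of $G$, together with a partner, forms a contingent event $H\perp G$. Apply (∗) to $H$ and to $\neg H$, and add the results. This gives events neutral to $G$ of every weight in $[0,1]$.

By (2), it follows that for every contingent $H$ the strictly increasing additive map $x\mapsto x+\psi_H(x)$ takes $[0,\Pr(H)]$ onto $[0,1]$. Let $m_H$ be its inverse, which is also additive. Then (2) becomes (3). Put $m_\emptyset(t)=0$ and $m_U(t)=t$.

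Let $H=H_1+H_2$. If $H$ is not contingent, any event neutral to $H_1$ is neutral to $H_2$. If $H$ is contingent, apply Lemma 2 with $B=H_1$ and with $Y\subseteq\neg H$ of weight $\psi_H(m_H(t))$. Then $Y+F$ has weight $t$ and is neutral to $H_1$ and $H_2$. Formula (3), applied to such an event and to each of $H_1$, $H_2$ and $H$, gives the last assertion. ∎

So far we have weighed premises. The next lemma shows that conclusions are weighed on the same scale.

**Lemma 7.** If $\Pr(H_1)=\Pr(H_2)$, then $m_{H_1}=m_{H_2}$. ♦

*Proof.* *Step 1: there is $q\in\Gamma$ with $4q=1$.* Let $x$ be the least weight among five disjoint nonempty events. Take $H$ of weight $4x$, which is contingent. Then $1=4x+\psi_H(4x)=4(x+\psi_H(x))$.

*Step 2: if $\Pr'$ is the map given by Lemma 4 for $s^T$, then $\Pr$ and $\Pr'$ order events in the same way.* By fullness and regularity, it suffices to show that $\Pr(X)=\Pr(Y)$ implies $\Pr'(X)=\Pr'(Y)$. Cutting $X$ and $Y$ into matching pieces, we may assume $0<\Pr(X)\le q$.

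Choose $T\supseteq X\vee Y$ of weight $2q$, and $Z\subseteq\neg T$ of weight $\Pr(X)$. The events $T$ and $\neg T$ have equal weights inside $X+Z$, and equal weights outside it. By (2), $s(T,X+Z)=s(\neg T,X+Z)$, so $T\perp X+Z$ by (A2). In the same way, $T\perp Y+Z$. Thus $Z$ is a common partner of $X$ and $Y$ for $T$ under $s^T$. Hence $\Pr'(X)=\Pr'(Y)$.

*Step 3.* By additivity of $H\mapsto m_H$, we may remove $H_1H_2$ and assume that $H_1$ and $H_2$ are disjoint. The two maps agree at $0$ and $1$. For $0<t<1$, take $E$ of weight $t$ neutral to both.

Suppose that $\Pr(EH_1)>\Pr(EH_2)$. Then $\Pr(H_1-E)<\Pr(H_2-E)$, and by Step 2 both inequalities hold for $\Pr'$. By the transpose of (2), $E$ cannot be neutral to both $H_1$ and $H_2$. The opposite inequality is excluded in the same way. So
$$m_{H_1}(t)=\Pr(EH_1)=\Pr(EH_2)=m_{H_2}(t).\qquad∎$$

For $x,y\in[0,1]$, define $xy=m_H(x)$, where $H$ is any event of weight $y$. By Lemma 6 and fullness, this product is additive in each factor. It has unit $1$ and is positive on positive factors. Formula (3) now reads as (1).

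**Lemma 8.** The product is associative. If $0<x\le y\le1$, there are $z,z'\in[0,1]$ with $x=zy=yz'$. ♦

*Proof.* For associativity we may assume $0<x,y,w<1$. Choose $G$ of weight $w$ and $H\perp G$ of weight $y$. By (∗), choose $F\subseteq H$ of weight $xy$ with $F\perp G$.

Add a partner to $F$ to obtain $E\perp H$ with $EH=F$. Then $\Pr(E)y=xy$, so $\Pr(E)=x$. By (A4), $E\perp HG$. Hence
$$(xy)w=\Pr(FG)=\Pr(EHG)=x(yw).$$

For the second claim, $z$ exists because $m_H$ is onto. If $y=1$, take $z'=x$. Otherwise take $B\subseteq E$ with weights $x$ and $y$. The transpose of Lemma 1(a) gives $G$ with $E\perp G$ and $EG=B$. Put $z'=\Pr(G)$. ∎

### A.4. Proof of Theorem 1

*Existence.* Every positive element of $\Gamma$ is a finite sum of elements of $[0,1]$. Since $\Gamma$ is totally ordered, two such sums with the same total have a common refinement. So every additive map from $[0,1]$ to an abelian group extends uniquely to a homomorphism on $\Gamma$.

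Extend the product in this way in each factor. This makes $\Gamma$ an associative ordered ring with unit, in which products of positive elements are positive.

Let $0<x\le y$ in $\Gamma$. Choose an integer $n$ with $y\le n$. As $\mathcal B$ is atomless, there is $\varepsilon>0$ with $n\varepsilon\le1$. Lemma 8 gives $z,z'\in[0,1]$ with
$$x\varepsilon=y\varepsilon z'=zy\varepsilon.$$
By the first equality and (R2), $\Gamma$ has an ordered division ring of fractions $K$. By the second, $xy^{-1}=z$. So $K$ and $\Gamma$ have the same unit interval, and $\Pr$ is full with respect to $K$.

*Converse.* Let $\Pr$ be regular and full, and define $s$ by (1). The function $\Delta$ is additive in each argument and vanishes if either argument is $U$ or $\emptyset$. For $E\subseteq H$ it equals $\Pr(E)(1-\Pr(H))$. This gives (A1)–(A3). Under the assumptions of (A4), both of its conditions say that $\Pr(EHG)=\Pr(E)\Pr(H)\Pr(G)$.

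For (A5), put $W=E_2-E_1$, so that $\Delta(W,G)=0$. Choose $t\in[0,1]$ with $\Delta(E_1,H)+t\Delta(W,H)=0$. By fullness, choose $V\subseteq W$ with $\Pr(VX)=t\Pr(WX)$ for each of the four cells $X$ of the pair $G,H$. Then $E_1+V$ is neutral to $G$ and $H$. For $s^T$, multiply by $t$ on the right.

*Uniqueness.* Let $(K,\Pr)$ and $(K^*,\Pr^*)$ be regular, full representations. For contingent $H$ with $h=\Pr(H)$, and for $A\subseteq H$ and $C\subseteq\neg H$, we have
$$\Delta(A+C,H)=\Pr(A)(1-h)-\Pr(C)h.\tag{4}$$
So, in either representation, two parts of $\neg H$ have a common partner exactly when their probabilities are equal.

If $\Pr(X)=\Pr(Y)>0$, cut both events into four pieces of equal probability. Corresponding pieces do not cover $U$, so they have equal values under $\Pr^*$. Hence $\Pr^*(X)=\Pr^*(Y)$.

By symmetry, $\Pr(X)\mapsto\Pr^*(X)$ is a bijection of the unit intervals. It is additive by fullness, and hence increasing. It is multiplicative because fullness provides a neutral pair with any two prescribed probabilities. It extends to an isomorphism of the rings of elements bounded by integers. It then extends to $K$ and $K^*$, which are their rings of fractions. ∎

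### A.5. Proof of Theorem 2

Let $h=\Pr(H)$, $p=\Pr(E|H)$ and $r=\Pr(E|\neg H)$. Then $\Pr(E)=ph+r(1-h)$, so
$$p-\Pr(E)=(p-r)(1-h),\qquad \Pr(E)-r=(p-r)h,\qquad \Delta(E,H)=(p-\Pr(E))h.$$
Thus the likelihoodist perspectives give $s(E,H)$. Exchanging $E$ and $H$ shows that the Bayesian ones give $s(H,E)$. Hence 1) and 2) are equivalent. Clearly 2) implies 3), and 5) implies both 2) and 4).

For $0<x,y<1$, choose $E\perp H$ with probabilities $x$ and $y$. If 3) holds, then $xy=\Pr(EH)=yx$. Moreover, the table of this pair is
$$a=xy,\quad b=(1-x)y,\quad c=x(1-y),\quad d=(1-x)(1-y),$$
so $ad-bc=(xy-yx)(1-y)$. Thus 4) also gives $xy=yx$. The unit interval generates $K$ as a division ring, so each of 3) and 4) implies 5). ∎

### A.6. Proof of Theorem 3

By (A2), continuity also holds for decreasing sequences. Therefore the conditions $s(\cdot,H)\ge0$ and $s(\cdot,H)\le0$ are preserved under monotone limits.

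**Lemma 9.** On an atomless σ-complete algebra, (A1)–(A3) and (A6) imply (A5). ♦

*Proof.* The assumptions are invariant under transposition, so it suffices to treat $s$.

*Step 1: every disjoint family of nonempty events is countable* (compare [26]). Suppose not, and fix a contingent $H$. Replacing $H$ by $\neg H$ if necessary, we obtain uncountably many disjoint nonempty $A_i\subseteq H$.

Choose nonempty $C_n\subseteq\neg H$ decreasing to $\emptyset$, for instance the tails of an infinite disjoint sequence. By continuity, each $i$ has an $n$ with $s(A_i+C_n,H)=1$. Some $n$ serves infinitely many indices $i_1,i_2,\dots$. By (F3), the events $C_n+\bigvee_{j\ge k}A_{i_j}$ all confirm $H$. As $k$ grows, they decrease to $C_n$, which disconfirms $H$. This contradicts continuity.

*Step 2.* Call $G$ *divisible* if every nonempty event neutral to $G$ has a nonempty proper part neutral to $G$. We prove (A5) for divisible $G$. We may assume $s(E_1,H)<0<s(E_2,H)$.

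Let $\mathcal C$ be a maximal chain of events between $E_1$ and $E_2$ that are neutral to $G$. By (R3), the supremum and the infimum of a nonempty subchain are limits of monotone sequences from it. They are neutral to $G$, so they belong to $\mathcal C$ by maximality.

The chain has no consecutive members $X\subsetneq X'$. Indeed, $X'-X$ would be neutral to $G$, and divisibility would supply a new member between them.

Let $E=\sup\{X\in\mathcal C:s(X,H)<0\}$. By continuity $s(E,H)\le0$, so $E\ne E_2$. Since there are no consecutive members, $E$ is the infimum of the members strictly above it. All of these have $s(\cdot,H)\ge0$, so $s(E,H)\ge0$. Thus $E$ is neutral to $G$ and $H$.

*Step 3.* The events $U$ and $\emptyset$ are divisible because $\mathcal B$ is atomless. So simple interpolation holds. Hence Lemma 1(a) holds, since its proof used only simple interpolation and (A1)–(A3).

Let $G$ be contingent and $\emptyset\ne W\perp G$. Then $WG$ and $W-G$ are nonempty partners. A nonempty proper part of $WG$, together with a partner in $W-G$, is a nonempty proper part of $W$ neutral to $G$. Hence every $G$ is divisible. ∎

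Now assume (A1)–(A4) and (A6). Lemma 9 and Theorem 1 give a representation $(K,\Pr)$. We claim that if $X_n$ decreases to $\emptyset$ and $\varepsilon>0$ in $K$, then $\Pr(X_n)<\varepsilon$ for some $n$.

Suppose not, and take $H$ with $\Pr(H)=1/2$. Since the sequence decreases, we may assume, replacing $H$ by $\neg H$ if necessary, that $\Pr(X_nH)\ge\varepsilon/2$ for all $n$. Choose $C\subseteq\neg H$ with $\Pr(C)=\varepsilon/4$. By (4), every $X_nH+C$ confirms $H$, while the limit $C$ disconfirms it. This contradiction proves the claim.

If $K$ were not Archimedean, there would be $\varepsilon>0$ with $n\varepsilon<1$ for all $n$. Fullness would give an infinite disjoint sequence of events of probability $\varepsilon$, and its tails would contradict the claim. So $K\subseteq\mathbb R$ by (R2), and the claim says that $\Pr$ is countably additive.

Conversely, a regular, countably additive, real probability on $\mathcal B$ is full by (R4). So it satisfies (A1)–(A4) by Theorem 1, and (A6) by countable additivity. Uniqueness follows from Theorem 1, because the ordered field $\mathbb R$ has no nontrivial automorphism. ∎

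### A.7. Proofs of the corollaries

*Proof of Corollary 1.* Suppose that $f$ is additive in the premise, and fix a contingent $H$. If $A\sim C$, then $f(H,A)=-f(H,C)$. Hence, on parts of $H$, the value $f(H,A)$ depends only on $\Pr(A)$.

This dependence is additive and increasing on $[0,\Pr(H)]$, so it is linear. The normalization gives $f(H,A)=\Pr(A|H)$. By (4), $f(H,C)=-\Pr(C|\neg H)$ for $C\subseteq\neg H$. Adding the two gives $f=N$. The statement about $S$ follows by transposition. ∎

*Proof of Corollary 2.* A finite algebra with a regular real probability embeds, preserving probability, in the algebra of Example 1 with $K=\mathbb R$. That algebra is a model of $\mathsf T$.

Conversely, suppose that a finite relation embeds in a model of $\mathsf T$. By Theorems 1 and 2, it is represented by a regular probability with values in an ordered field. Representability is a finite system of polynomial equations and inequalities in the probabilities of the atoms. By (R5), this system has a real solution.

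Any counterexample to a law lies in a finite subalgebra. So a law holds under all regular real probabilities exactly when it holds in all models of $\mathsf T$. By the completeness theorem of first-order logic, this means that it is derivable from $\mathsf T$. ∎
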